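\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\begin{document}
\title{A Short Proof of Finite Sample Validity\\ for the Rosen--Ura Maximum Score Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rosen and Ura that their test for the coefficients of Manski's binary response model controls size at every sample size. The assumptions, test statistic, and critical value are unchanged. Squaring one inequality shows that the test accepts exactly when the vector of outcome signs satisfies a fixed system of linear inequalities. Under the null, the outcome signs satisfy this system whenever the signs of the unobservables do, which proves the theorem. This removes the monotonicity analysis of studentized moments that takes up most of the original proof. The same system yields the finite sample power bound, and we also shorten the proofs that the critical value and the moment inequalities are sharp.
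\begin{description}
\item JEL classification: C12, C14.
\item Keywords: Binary response, Finite sample inference, Moment inequalities, Sign tests.
\end{description}
\end{abstract}

\section{Introduction}

Manski (1975, 1985) showed that the coefficients of a discrete choice model can be estimated without a parametric specification of its unobservables. In the binary case the outcome is
$$
Y=1\{X\beta+U\geq 0\},
$$
where $X$ is a row vector of $K$ covariates and $U$ has median zero given $X$. Large sample inference in this model is delicate. Kim and Pollard (1990) proved that the maximum score estimator has a nonnormal limit at the cube root rate, and Horowitz (1992) recovered normality by smoothing, at the price of further assumptions.

Rosen and Ura (2020, 2025) dispensed with asymptotic approximation. Their test of $\beta=b$ compares a maximum of studentized moment violations, $T_n(b)$, with a quantile $q_{1-\alpha}$ computed from fair coin tosses. Their main result is that, under the null,
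\begin{equation}\label{eq:goal}
\mathbb{P}\left(T_n(b)\leq q_{1-\alpha}\mid X_1,\ldots,X_n\right)\geq 1-\alpha
\end{equation}
for every $n$. This is Theorem 3 in the arXiv version of their paper, henceforth RU.\footnote{That paper was first posted in March 2019. Theorem numbers and comparisons of proofs refer to its version of May 2020. The abstract of the journal version also describes the statistic as a monotone function of moment violations, but we have not been able to examine the proofs in that version.}

In this paper we prove \eqref{eq:goal} by solving for the acceptance region. Code the outcomes as $\pm1$. Their squares are then constant, so each studentized inequality in the event $T_n(b)\leq q_{1-\alpha}$ is equivalent to a linear inequality in the outcomes, with a threshold that depends only on the covariates. The linear inequalities can be checked term by term against their counterparts for the signs of $U_1,\ldots,U_n$. No two studentized statistics need to be compared.

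The closest earlier work is RU itself, and the comparison of each outcome with the sign of its unobservable is their idea. The algebra is the classical relation between Student's statistic and a self-normalized sum. See Efron (1969) and, for moment inequalities, Chernozhukov, Chetverikov, and Kato (2019). RU use one direction of that relation to bound power. Our contribution is to use it as an equivalence at the outset, which makes their separate monotonicity argument for size unnecessary. The original proof is already elementary, so the gain is the removal of its longest step, and not a new probabilistic principle.

Several other papers use related ideas. Chernozhukov, Hansen, and Jansson (2009) and Coudin and Dufour (2009) base finite sample inference in quantile and median regression on the known distribution of error signs. Gao and Li (2026) bound an observable statistic, realization by realization, by one that can be simulated in a model of network formation. Li and Henry (2026) simulate a worst case statistic in general incomplete models. The tests in these papers differ from the one studied here.

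Section \ref{sec:model} states the model and collects the moments in a single family. Section \ref{sec:test} presents the main theorem and its consequences for the critical value and for power. Section \ref{sec:converse} contains two converse results, neither of which is needed for size control. Section \ref{sec:conclusion} concludes. Proofs are collected in the Appendix.

\section{Model and Moment Functions}\label{sec:model}

\subsection{Model}

Let $\mathcal{X}_n\equiv(X_1,\ldots,X_n)$. From now on all probabilities, expectations, and independence statements are conditional on $\mathcal{X}_n$. We omit the conditioning from the notation and treat functions of $\mathcal{X}_n$ as constants. The following restrictions are those of Assumption 1 in RU.

\begin{assumption}\label{as:model}
The random vectors $(Y_i,X_i,U_i)$, $i=1,\ldots,n$, are defined on a common probability space, and each $(Y_i,X_i)$ is observed. (i) For some $\beta$ in a known set $\mathcal{B}\subseteq\mathbb{R}^K$, $Y_i=1\{X_i\beta+U_i\geq0\}$ almost surely for every $i$. (ii) The events $\{U_i\geq0\}$, $i=1,\ldots,n$, are mutually independent and each has probability $1/2$.
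\end{assumption}

Put $\sgn(t)=1$ for $t\geq0$ and $\sgn(t)=-1$ for $t<0$, and define $S,R\in\{-1,1\}^n$ by
$$
S_i\equiv 2Y_i-1=\sgn(X_i\beta+U_i),\qquad R_i\equiv\sgn(U_i),
$$
ignoring the null event on which (i) fails. Part (ii) says that $R$ is uniformly distributed on $\{-1,1\}^n$. The magnitudes $|U_i|$ are unrestricted, so the outcomes may be dependent. The next assumption, which is RU's Assumption 2, is used only for the power bound.

\begin{assumption}\label{as:indep}
$U_1,\ldots,U_n$ are mutually independent.
\end{assumption}

\subsection{A Single Family of Moments}

Fix a hypothesized value $b\in\mathcal{B}$, and let $\mathcal{V}_u,\mathcal{V}_l\subseteq\mathbb{R}^K$ be any sets determined by $\mathcal{X}_n$ and $b$. RU use the sample moments
\begin{align*}
\hat m_u(b,v)&\equiv\frac1n\sum_{i=1}^n(2Y_i-1)1\{X_ib\geq0>X_iv\},\quad v\in\mathcal{V}_u,\\
\hat m_l(b,v)&\equiv\frac1n\sum_{i=1}^n(1-2Y_i)1\{X_ib\leq0<X_iv\},\quad v\in\mathcal{V}_l,
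\end{align*}
negative values of which count against $b$. Let $\mathcal{W}\subseteq\{-1,0,1\}^n$ be the finite set of all vectors
$$
\left(-1\{X_ib\geq0>X_iv\}\right)_{i=1}^n,\ v\in\mathcal{V}_u,
\qquad\text{and}\qquad
\left(1\{X_ib\leq0<X_iv\}\right)_{i=1}^n,\ v\in\mathcal{V}_l,
$$
and write $\langle w,s\rangle\equiv n^{-1}\sum_iw_is_i$ and $\|w\|^2\equiv\langle w,w\rangle$. The sample moments are then the numbers $-\langle w,S\rangle$, $w\in\mathcal{W}$. By construction,
\begin{equation}\label{eq:weights}
w_iX_ib\leq0\quad\text{for all }w\in\mathcal{W}\text{ and }i=1,\ldots,n.
\end{equation}

\section{Inference Based on Linear Inequalities}\label{sec:test}

Consider testing $H_0:\beta=b$ against $H_1:\beta\neq b$ at level $\alpha\in(0,1)$. Fix $\epsilon>0$, and for $s\in\{-1,1\}^n$ let
\begin{equation}\label{eq:T}
T(s)\equiv\max\left\{0,\ \sup_{w\in\mathcal{W}}\frac{\sqrt n\,\langle w,s\rangle}{\max\left\{\epsilon,\sqrt{\|w\|^2-\langle w,s\rangle^2}\right\}}\right\}.
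\end{equation}
Here $\|w\|^2-\langle w,s\rangle^2$ is the sample variance of $w_1s_1,\ldots,w_ns_n$. RU's test statistic is $T_n(b)=T(S)$, and their bounding statistic is $T_n^{\ast}(b)=T(R)$. The test rejects when $T_n(b)$ exceeds
$$
q=q_{1-\alpha}\equiv\inf\left\{c\in\mathbb{R}:\mathbb{P}(T(R)\leq c)\geq1-\alpha\right\}.
$$
This number is known because $R$ is uniform, and it is nonnegative because $T$ is. Define the thresholds
$$
c_w\equiv q\max\left\{\frac{\epsilon}{\sqrt n},\frac{\|w\|}{\sqrt{n+q^2}}\right\},\quad w\in\mathcal{W}.
$$
Part (ii) of the following result is RU's Theorem 3.

\begin{theorem}\label{thm:size}
Let Assumption \ref{as:model} hold.
\begin{itemize}
\item[(i)] For $s\in\{-1,1\}^n$, $T(s)\leq q_{1-\alpha}$ if and only if $\langle w,s\rangle\leq c_w$ for all $w\in\mathcal{W}$.
\item[(ii)] If $\beta=b$, then $\mathbb{P}(T_n(b)\leq q_{1-\alpha})\geq1-\alpha$.
\end{itemize}
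\end{theorem}

Part (i) says that the procedure is a union of one-sided sign tests. If $w$ has $N$ nonzero entries, its inequality fails exactly when $S_i=w_i$ for more than $(N+nc_w)/2$ observations. Studentization serves only to set these cutoffs, and their values play no part in deducing (ii) from (i).

It may help to say precisely what is saved. RU first compare each of their two families of moments with its counterpart for $R$. They then show that the studentized ratio, truncated at zero, is monotone in the sample moment. That step splits on the sign of the moment and compares in turn two variances, two truncated standard deviations, and two ratios. It occupies six of the nine displays in their proof. Their power bound later requires a separate calculation of the thresholds $c_w$. Here the one-line equivalence \eqref{eq:square} replaces both the monotonicity step and that calculation, and \eqref{eq:weights} treats the two families at once.

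No generality is lost. The theorem covers every $n$, $K$, $\alpha$, and $\epsilon$, arbitrary sets $\mathcal{V}_u$ and $\mathcal{V}_l$, observations with $X_ib=0$, and dependent outcomes. It does not require point identification.

RU's Theorem 4 states that the critical value cannot be lowered. They prove it by an approximation, using normal unobservables with a large variance. A two-point distribution, of the kind that appears in their discussion of likelihood ratio tests, gives it exactly.

\begin{theorem}\label{thm:sharp}
There is a distribution of $(U_1,\ldots,U_n)$ satisfying Assumptions \ref{as:model} and \ref{as:indep} with $\beta=b$ under which $\mathbb{P}(T_n(b)\leq cv)<1-\alpha$ for every function $cv$ of $\mathcal{X}_n$ with $cv<q_{1-\alpha}$.
\end{theorem}

Since one violated linear inequality is enough for rejection, Theorem \ref{thm:size}(i) also reduces the power bound to a tail bound for a single sum. Let $\mu\equiv\mathbb{E}[S]$.

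\begin{theorem}\label{thm:power}
Let Assumptions \ref{as:model} and \ref{as:indep} hold, and let $\rho\in(0,1)$. If
$$
\langle w,\mu\rangle\geq c_w+\|w\|\sqrt{2\log(1/\rho)/n}
$$
for some nonzero $w\in\mathcal{W}$, then $\mathbb{P}(T_n(b)>q_{1-\alpha})\geq1-\rho$.
\end{theorem}

This is RU's Theorem 5 in the present notation.\footnote{The condition $w\neq0$ is not stated in RU. It follows from the displayed inequality when $q>0$. It is needed when $q=0$, since with $\mathcal{W}=\{0\}$ the inequality holds and the test never rejects.} As in their paper, the tail bound is that of Hoeffding (1963).

\section{Sharpness of the Sign Comparison}\label{sec:converse}

The proof of Theorem \ref{thm:size} uses the threshold-crossing equation only to place $S-R$, under the null, in the cone
$$
C(b)\equiv\left\{(\lambda_1X_1b,\ldots,\lambda_nX_nb):\lambda_1,\ldots,\lambda_n\geq0\right\}.
$$
That equation implies nothing more about the two sign vectors.

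\begin{lemma}\label{lem:cone}
Let $s,r\in\{-1,1\}^n$. There is $u\in\mathbb{R}^n$ with $r_i=\sgn(u_i)$ and $s_i=\sgn(X_ib+u_i)$ for all $i$ if and only if $s-r\in C(b)$.
\end{lemma}

The first use of the lemma is to characterize the following set, introduced by RU.

\begin{definition}\label{def:id}
The \textbf{finite sample identified set} $\mathcal{B}_n^{\ast}$ consists of those $b\in\mathcal{B}$ for which there are random variables $\tilde U_1,\ldots,\tilde U_n$ such that $(\sgn(\tilde U_i))_{i=1}^n$ is uniform on $\{-1,1\}^n$ and $(\sgn(X_ib+\tilde U_i))_{i=1}^n$ is distributed as $S$.
\end{definition}

Call $(\mathcal{V}_u,\mathcal{V}_l)$ \emph{exhaustive} if for every $a\in\mathcal{B}$ there are $v\in\mathcal{V}_u$ and $v'\in\mathcal{V}_l$ such that $1\{X_iv<0\}=1\{X_ia<0\}$ and $1\{X_iv'>0\}=1\{X_ia>0\}$ for all $i$.

\begin{theorem}\label{thm:id}
Let Assumption \ref{as:model} hold and let $b\in\mathcal{B}$. Consider the statements
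$$
\text{(a) } b\in\mathcal{B}_n^{\ast},\qquad
\text{(b) } \mu\in C(b),\qquad
\text{(c) } \langle w,\mu\rangle\leq0\text{ for all }w\in\mathcal{W}.
$$
Then (a) and (b) are equivalent and imply (c). If $(\mathcal{V}_u,\mathcal{V}_l)$ is exhaustive, all three are equivalent.
\end{theorem}

Statement (b) says that $\mu_i1\{X_ib\geq0\}\geq0\geq\mu_i1\{X_ib\leq0\}$ for every $i$, so this result combines RU's Theorems 1 and 2. The proof follows their strategy. The single formula \eqref{eq:u} replaces their three piecewise constructions of $\tilde U_i$, one for each sign of $X_i\beta$.

The second use of the lemma concerns the ingredient of RU's size argument that we have retained. One might hope that validity could rest on something weaker than a comparison of $S$ with $R$ for each realization. For validity at all levels under Assumption \ref{as:model}, that comparison is necessary.

\begin{theorem}\label{thm:nec}
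Let $F:\{-1,1\}^n\to\mathbb{R}$, and let $q^F_{1-\alpha}$ be defined as $q_{1-\alpha}$ with $F$ in place of $T$. Then $\mathbb{P}(F(S)>q^F_{1-\alpha})\leq\alpha$ for every $\alpha\in(0,1)$ and every distribution satisfying Assumption \ref{as:model} with $\beta=b$ if and only if $F(s)\leq F(r)$ whenever $s-r\in C(b)$.
\end{theorem}

The proof selects an unfavorable outcome from those compatible with each value of $R$, in the spirit of the worst case calibration of Li and Henry (2026).

\section{Conclusion}\label{sec:conclusion}

The acceptance region of the Rosen--Ura test is described by linear inequalities in the outcome signs. Once it is written in this form, size control is a term by term comparison of sums, and the power bound is one application of Hoeffding's inequality. The size argument applies to any weights satisfying \eqref{eq:weights} and any thresholds that $R$ satisfies jointly with probability at least $1-\alpha$. Choosing these weights and thresholds for power is a separate question, which we have not addressed.

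\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item \textsc{Chernozhukov, V., D. Chetverikov, and K. Kato} (2019): ``Inference on Causal and Structural Parameters Using Many Moment Inequalities,'' \emph{Review of Economic Studies}, 86, 1867--1900.
\item \textsc{Chernozhukov, V., C. Hansen, and M. Jansson} (2009): ``Finite Sample Inference for Quantile Regression Models,'' \emph{Journal of Econometrics}, 152, 93--103.
\item \textsc{Coudin, E., and J.-M. Dufour} (2009): ``Finite-Sample Distribution-Free Inference in Linear Median Regressions under Heteroscedasticity and Non-linear Dependence of Unknown Form,'' \emph{Econometrics Journal}, 12, S19--S49.
\item \textsc{Efron, B.} (1969): ``Student's $t$-Test under Symmetry Conditions,'' \emph{Journal of the American Statistical Association}, 64, 1278--1302.
\item \textsc{Gao, W. Y., and M. Li} (2026): ``Single-Network Finite-Sample Inference in Strategic Network Formation Models,'' arXiv:2607.27505.
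\item \textsc{Hoeffding, W.} (1963): ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.
\item \textsc{Horowitz, J. L.} (1992): ``A Smoothed Maximum Score Estimator for the Binary Response Model,'' \emph{Econometrica}, 60, 505--531.
\item \textsc{Kim, J., and D. Pollard} (1990): ``Cube Root Asymptotics,'' \emph{Annals of Statistics}, 18, 191--219.
\item \textsc{Li, L., and M. Henry} (2026): ``Finite-Sample Inference in Partially Identified and Incomplete Models,'' arXiv:2204.00473, version of November 2026.
\item \textsc{Manski, C. F.} (1975): ``Maximum Score Estimation of the Stochastic Utility Model of Choice,'' \emph{Journal of Econometrics}, 3, 205--228.
\item \textsc{Manski, C. F.} (1985): ``Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator,'' \emph{Journal of Econometrics}, 27, 313--333.
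\item \textsc{Rosen, A. M., and T. Ura} (2020): ``Finite Sample Inference for the Maximum Score Estimand,'' arXiv:1903.01511, version of May 2020.
\item \textsc{Rosen, A. M., and T. Ura} (2025): ``Finite Sample Inference for the Maximum Score Estimand,'' \emph{Review of Economic Studies}, 92, 4117--4151.
\end{list}

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:size}]
(i) With $m=\langle w,s\rangle$ and $q\geq0$,
\begin{equation}\label{eq:square}
\sqrt n\,m>q\sqrt{\|w\|^2-m^2}\iff\sqrt{n+q^2}\,m>q\|w\|,
\end{equation}
because each side says that $m>0$ and $(n+q^2)m^2>q^2\|w\|^2$. The ratio in \eqref{eq:T} exceeds $q$ exactly when this condition holds and $\sqrt n\,m>q\epsilon$, that is, when $m>c_w$.

(ii) Since $\sgn$ is nondecreasing, $S_i-R_i=\sgn(X_ib+U_i)-\sgn(U_i)$ is a nonnegative multiple of $X_ib$. Thus \eqref{eq:weights} gives $\langle w,S\rangle\leq\langle w,R\rangle$ for all $w\in\mathcal{W}$, and $S$ satisfies the linear inequalities in (i) whenever $R$ does. Hence $\mathbb{P}(T(S)\leq q)\geq\mathbb{P}(T(R)\leq q)\geq1-\alpha$.
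\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Draw $R$ uniformly and set $U_i=(1+|X_ib|)R_i$. Then $S=R$, so the claim follows from the definition of $q_{1-\alpha}$ as an infimum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
By Theorem 2 of Hoeffding (1963), independent random variables with $|Z_i|\leq a_i$ and $\sum_ia_i^2>0$ satisfy, for every $t>0$,
$$
\mathbb{P}\Big(\sum_i(Z_i-\mathbb{E}[Z_i])\leq-t\Big)\leq\exp\Big(-\frac{t^2}{2\sum_ia_i^2}\Big).
$$
Take $Z_i=w_iS_i$, $a_i=|w_i|$, and $t=\|w\|\sqrt{2n\log(1/\rho)}$, so that the right side is $\rho$. By Theorem \ref{thm:size}(i), acceptance implies $n\langle w,S-\mu\rangle\leq n(c_w-\langle w,\mu\rangle)\leq-t$. It therefore has probability at most $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
The condition is necessary because $\sgn$ is nondecreasing. Conversely, let $s-r\in C(b)$ and set
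\begin{equation}\label{eq:u}
u_i=(s_i+r_i)(1+|X_ib|)-X_ib/2.
\end{equation}
If $s_i=r_i$, the first term determines the signs of both $u_i$ and $X_ib+u_i$, which therefore equal $s_i$. If $s_i=-r_i$, then $X_ib$ is nonzero with sign $s_i$. In that case $u_i=-X_ib/2$ has sign $r_i$ and $X_ib+u_i=X_ib/2$ has sign $s_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
By Lemma \ref{lem:cone} applied at $\beta$, $S-R\in C(\beta)$. Hence $\mu=\mathbb{E}[S-R]\in C(\beta)$. The same reasoning applied to $b$ and $\tilde U$ shows that (a) implies (b).

Suppose (b) holds. Each $S_i-R_i$ is either always nonnegative or always nonpositive, so it is almost surely a nonnegative multiple of its mean $\mu_i$. (If $\mu_i=0$, it vanishes almost surely.) Therefore $S-R\in C(b)$ almost surely. Formula \eqref{eq:u} with $(s,r)=(S,R)$ then supplies the variables $\tilde U_i$ in Definition \ref{def:id}, which proves (a).

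By \eqref{eq:weights}, (b) implies (c). Finally, let (c) hold with $(\mathcal{V}_u,\mathcal{V}_l)$ exhaustive. Taking $a=\beta$ shows that $\mathcal{W}$ contains the vectors with entries $w_i=-1\{X_ib\geq0>X_i\beta\}$ and $w_i'=1\{X_ib\leq0<X_i\beta\}$. Because $\mu\in C(\beta)$,
$$
0\geq\langle w+w',\mu\rangle=\frac1n\sum_{i=1}^n|\mu_i|\,1\{(X_ib)(X_i\beta)\leq0\}.
$$
Thus $(X_ib)(X_i\beta)>0$ whenever $\mu_i\neq0$. Together with $\mu\in C(\beta)$, this gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
If the condition on $F$ holds, Lemma \ref{lem:cone} gives $F(S)\leq F(R)$ under the null, and validity follows. Suppose instead that $s-r\in C(b)$ and $F(s)>F(r)$. Draw $R$ uniformly, and put $S=s$ when $R=r$ and $S=R$ otherwise. Formula \eqref{eq:u} produces unobservables that generate $(S,R)$ and satisfy Assumption \ref{as:model} with $\beta=b$. Let $\alpha=\mathbb{P}(F(R)>F(r))$. Since $R=s$ and $R=r$ both have positive probability, $\alpha\in(0,1)$ and $q^F_{1-\alpha}=F(r)$. The rejection probability is then $\mathbb{P}(F(S)>F(r))=\alpha+2^{-n}>\alpha$.
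\end{proof}

\end{document}
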